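# Asymptotic Normality of cellRCov in Exponentially High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

The cellRCov estimator of Centofanti, Hubert and Rousseeuw is intended for data with many variables, outlying cells, outlying cases and missing values. Its asymptotic normality has so far been stated for a fixed dimension and complete data, under the assumption that a von Mises remainder is negligible. We bound the remainder when the dimension $p$ grows with the sample size $n$. The data follow a factor model whose noise may be dependent, asymmetric, partly missing and without moments. We obtain an explicit linear expansion of all entries of cellRCov simultaneously. It gives consistency when $\log p=o(n)$ and joint asymptotic normality when $\log p\le n^a$ with $a<1/5$, provided $p$ exceeds a power of $\log n$. The expansion also allows adversarial contamination. Up to logarithms, the effect of outlying cells is at most proportional to their fraction, and the effect of a fraction $\varepsilon$ of outlying cases is at most $\sqrt\varepsilon$. We show that the square root is attained, and that it disappears under a condition that can be checked on the fitted scores.

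## 1 Introduction

Inference about a covariance matrix requires an estimator whose sampling distribution is understood. This is harder to achieve when the data contain outliers. Entire cases may be outlying, and so may single cells (Alqallaf et al., 2009). With many variables, even rare outlying cells reach most of the cases. Hubert et al. (2026) review the methods developed for this situation.

Centofanti et al. (2025) proposed cellRCov, which handles both kinds of outliers as well as missing values, and can be computed when $p>n$. It fits a low-rank matrix by cellPCA (Centofanti et al., 2026a), applies the MCD estimator (Rousseeuw, 1984) to the scores, and adds a regularized covariance matrix of weighted residuals. Their Theorems 1 to 3 give the influence functions, consistency and asymptotic normality. In these theorems $p$ is fixed and no cells are missing, and the proof of normality assumes that the remainder is $o_P(n^{-1/2})$. Centofanti et al. (2026b) added breakdown bounds and bootstrap inference for the associated regression estimator. We know of no distribution theory for cellRCov in which the dimension grows.

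Such theory exists for other estimators in factor models. Bai (2003) proved normality of principal component loadings under moment conditions when $\sqrt n/p\to0$. Rates for covariance estimation were obtained by Fan et al. (2013, 2019). Chen et al. (2021) and He et al. (2023) treat the quantile and Huber losses. Simultaneous inference has recently been developed for generalized latent factor models (Huang and Gu, 2026) and for principal components (arXiv:2612.33966). These results do not cover cellRCov. Its loss is bounded, nonconvex and not twice differentiable, its scores and loadings are unconstrained, and the MCD is a discontinuous function of the estimated scores.

Our main result is a nonasymptotic linear expansion of cellRCov in the maximum norm. It extends the consistency and normality theorems of Centofanti et al. (2025), with the same centering, to dimensions between a power of $\log n$ and $\exp(n^a)$. The remainder is bounded under explicit conditions on the model, and missing cells are allowed. The expansion also holds under a finite amount of adversarial contamination, and reveals a square root effect of outlying cases that a bounded influence function would not suggest.

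The results concern a factor model with known rank and do not include the case of fixed $p$. Like the earlier theorems, they describe the estimator defined by its objective functions, and not the output of a particular algorithm.

Section 2 describes the estimator and the model, and Section 3 states the results. Section 4 concludes. All proofs are in the Supplementary Material.

## 2 Methodology

### 2.1 The cellPCA fit

As in the theory of Centofanti et al. (2025), we take the variables to be already standardized. Let $\rho_1,\rho_2$ be hyperbolic tangent functions (Hampel et al., 1981) with constants $0<b_i<c_i$. Thus $\rho_i$ is even, equals $t^2/2$ for $|t|\le b_i$, and is constant for $|t|\ge c_i$. Its derivative is Lipschitz, and is smooth and decreasing on $[b_i,c_i]$. The default constants are $b_i=1.5$ and $c_i=4$. Put

$$\ell(y,\sigma)=\sigma^2\rho_1(y/\sigma),\qquad \psi(y,\sigma)=\partial_y\ell(y,\sigma),\qquad w(y,\sigma)=\psi(y,\sigma)/y,$$

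with $w(0,\sigma)=1$. A missing value is denoted NA. Its residual is also NA, and the three functions are zero there. We write $\operatorname{ave}_j=p^{-1}\sum_{j=1}^p$.

The parameter $\theta_j\in\mathbb R^{k+1}$ consists of the center and the loadings of variable $j$. For a score $u\in\mathbb R^k$ put $\tilde u=(1,u^T)^T$. Given cellwise scales $\sigma_1,\dots,\sigma_p$ and a casewise scale $\bar\sigma$, a case $x$ with a fraction $m$ of observed cells has the loss

$$\varphi=2\bar\sigma^2m\,\rho_2\big(\sqrt{s/m}\,/\bar\sigma\big),\qquad s=\operatorname{ave}_j\ell(x_j-\theta_j^T\tilde u,\sigma_j),$$

with $\varphi=0$ if $m=0$. Its casewise weight is $w^{\rm case}=\partial\varphi/\partial s\in[0,1]$. The mean of $\varphi$ is a constant multiple of the cellPCA objective.

A *fit* at a distribution $H$ consists of parameters $\hat\theta_j=(\hat\mu_j,\hat v_j^T)^T$ and scores $\hat u(x)$ that minimize $\varphi$ for each $x$, such that $\mathrm E_H\varphi$ is within $(np)^{-3}$ of its infimum. This includes all exact minimizers, and avoids assuming that one exists or is unique.

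### 2.2 The cellRCov functional

Let $\hat C$ be the raw MCD scatter matrix of the scores, with coverage $\alpha\in[1/2,1)$ and the consistency factor for the density $\pi$ introduced below. In a sample it uses $\lceil\alpha n\rceil$ cases. With the residuals $y_j=x_j-\hat\mu_j-\hat v_j^T\hat u(x)$, define

$$\Psi_{jl}=\frac{\mathrm E_H[w^{\rm case}\,\psi(y_j,\sigma_j)\psi(y_l,\sigma_l)]}{\mathrm E_H[w^{\rm case}\{\operatorname{ave}_{j'}w(y_{j'},\sigma_{j'})\}^2]}.$$

For a ridge parameter $\delta\in[0,1]$ put $\omega_{jl}=1-\delta\,1\{j\ne l\}$. The cellRCov functional has the entries

$$\Sigma_{jl}(H)=\hat v_j^T\hat C\hat v_l+\omega_{jl}\Psi_{jl}.$$

It is unchanged by an invertible affine transformation of the scores with the corresponding change of the parameters. We write $\Sigma_n$ for its value at the observed sample, computed with scale estimates $\hat\sigma_j$. The symbols $\sigma_j$ are from now on reserved for the scales at the model distribution $H_0$.

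### 2.3 The model

Under $H_0$ a case has the cells

$$x_j^\circ=\mu_j+v_j^Tf+e_j,\qquad j=1,\dots,p,$$

where $f\in\mathbb R^k$ is independent of $e=(e_1,\dots,e_p)$ and $e_j\in\mathbb R\cup\{\mathrm{NA}\}$. Put

$$L_j(t)=\mathrm E\,\ell(e_j-t,\sigma_j),\qquad \bar s=\operatorname{ave}_jL_j(0),\qquad \bar m=\operatorname{ave}_j\Pr(e_j\ne\mathrm{NA}).$$

We assume the following for a constant $K\ge2$.

**(A1)** The vector $f$ has covariance matrix $I_k$ and density $\pi(f)=\pi_0(|f|^2)\le Ke^{-|f|^2/K}$, where $\pi_0$ is twice continuously differentiable and $\pi_0'<0$. Moreover $|v_j|\le K$, and $\Pr(e_j\in I)\le K|I|$ for every real interval $I$.

**(A2)** For all measurable $F_j\ge0$ we have $\mathrm E\prod_jF_j(e_j)\le\prod_j\{\mathrm EF_j(e_j)^K\}^{1/K}$.

**(A3)** We have $\sigma_j\in[1/K,K]$ and $L_j(t)\ge L_j(0)+\min(t^2,1)/K$ for all $t$.

**(A4)** We have $\bar m\,b_2^2\bar\sigma^2\ge\bar s+1/K$, and for every unit vector $a$,

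$$\operatorname{ave}_j\ \ell(\infty,\sigma_j)\Pr(|e_j|\le K)\,1\{|v_j^Ta|\ge1/K\}\ \ge\ \bar s+1/K.$$

Condition (A2) limits the dependence of the noise. By Hölder's inequality it holds if the variables can be split into $K$ groups within which the $e_j$ are independent. It also holds for a Gaussian copula whose correlation matrix has largest eigenvalue at most $K$ (Chen et al., 2015). By Jensen's inequality it is preserved when cells are independently shifted or deleted.

Condition (A3) identifies $\mu_j$. It requires neither symmetry nor moments. It holds for Gaussian noise, and after recentering it still holds when each cell receives an arbitrary independent shift with a small fixed probability, since this changes $L_j$ and its first two derivatives only slightly. Hence $H_0$ itself may contain fixed fractions of additive cellwise outliers and of missing cells.

The first part of (A4) says that a typical case receives casewise weight one. The second part says that every direction in the factor space is visible in sufficiently many variables.

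On top of this we allow adversarial contamination. Starting from $n$ independent cases from $H_0$, at most $\varepsilon^{\rm case}n$ cases are replaced. In the remaining cases, at most $\varepsilon^{\rm cell}p$ cells per row and $\varepsilon^{\rm cell}n$ cells per column are altered. The positions and the new values, which may be NA, can depend on the entire sample.

Fix $R\in[1,\infty]$. We say that a fit has *leverage at most $R$* if all its scores have robust distance at most $R$, relative to their MCD location and scatter. For $R=\infty$ this is no restriction. With the convention $\infty\cdot0=0$, put

$$\Delta=\sqrt{\frac{\log(np)}n},\qquad r=\Delta^{3/2}+\Delta p^{-1/4}+\varepsilon^{\rm cell}+\min\big(\sqrt{\varepsilon^{\rm case}},\,R\varepsilon^{\rm case}\big).$$

Following Centofanti et al. (2025), we treat the initial scales as inputs with a given influence function.

**(A5)** The estimated casewise scale satisfies the first inequality of (A4). There are fixed functions $\chi_j(f,e)$ with mean zero and $|\chi_j|\le K$ such that

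$$\max_j\Big|\hat\sigma_j-\sigma_j-\frac1n\sum_{i=1}^n\chi_j(f_i,e_i)\Big|\le Kr\log^K(1/r).$$

Nonrandom scales satisfy this with $\chi_j=0$. Section D verifies the expansion for M-scales of the residuals of a pilot fit.

## 3 Large-sample properties

Write $\psi_j=\psi(e_j,\sigma_j)$ and $w_j=w(e_j,\sigma_j)$. A prime denotes the derivative in the first argument and a dot the derivative in the second, both at $(e_j,\sigma_j)$. By (A3) we have $\mathrm E\psi_j=0$ and $a_j:=\mathrm E\psi_j'\ge2/K$. Since $\psi'\le w$, also $\bar w:=\operatorname{ave}_j\mathrm Ew_j\ge2/K$. Define

$$\xi_j=\frac{\psi_j+\chi_j\mathrm E\dot\psi_j}{a_j},\qquad U_{jl}=\chi_j\mathrm E(\dot\psi_j\psi_l)-\xi_j\mathrm E(\psi_j'\psi_l),\qquad W=\operatorname{ave}_j(\chi_j\mathrm E\dot w_j-\xi_j\mathrm Ew_j').$$

Let $\mathrm{IF}_{\rm MCD}$ be the bounded influence function of the MCD scatter at $\pi$ (Croux and Haesbroeck, 1999; Cator and Lopuhaä, 2012). In high dimensions, the role of the influence function of cellRCov is played by the matrix $\Xi(f,e)$ with entries

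$$\begin{aligned}\Xi_{jl}={}&v_j^T\,\mathrm{IF}_{\rm MCD}(f)\,v_l+\frac{\psi_j}{a_j}v_l^Tf+\frac{\psi_l}{a_l}v_j^Tf\\&+\frac{\omega_{jl}}{\bar w^2}\Big\{\psi_j\psi_l-\mathrm E\psi_j\psi_l+U_{jl}+U_{lj}-\frac{2W}{\bar w}\mathrm E\psi_j\psi_l\Big\}.\end{aligned}$$

These entries have mean zero and are bounded by $C(1+|f|)$. Throughout, $C$ and $c$ are positive constants that depend only on $k,K,\alpha,\pi,\rho_1,\rho_2$, and $\|\cdot\|_{\max}$ is the largest absolute entry.

**Theorem 1.** *Assume (A1)–(A4). There is a constant $C$ such that, if $r\le1/C$ and $p\ge(\log n)^C$, the following holds with probability at least $1-C/n$. For every contamination as in Section 2.3, all scale estimates satisfying (A5), every fit with leverage at most $R$, and every $\delta\in[0,1]$,*

$$\Big\|\Sigma_n-\Sigma(H_0)-\frac1n\sum_{i=1}^n\Xi(f_i,e_i)\Big\|_{\max}\le Cr\log^C(1/r).$$

The next theorem gives a rate of convergence and identifies what is being estimated. Put

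$$\Sigma^*_{jl}=v_j^Tv_l+\omega_{jl}\,\mathrm E(\psi_j\psi_l)/\bar w^2.$$

**Theorem 2.** *In the setting of Theorem 1, with probability at least $1-C/n$,*

$$\|\Sigma_n-\Sigma(H_0)\|_{\max}\le C\Delta+Cr\log^C(1/r).$$

*If $\varepsilon^{\rm cell}=\varepsilon^{\rm case}=0$, the second term can be omitted. Moreover,*

$$\|\Sigma(H_0)-\Sigma^*\|_{\max}\le Cp^{-1/2}\log^Cp.$$

Thus cellRCov is uniformly consistent when $\log p=o(n)$ and both contamination fractions tend to zero. If the $e_j$ are independent, the off-diagonal entries of $\Sigma^*$ are the model covariances $v_j^Tv_l$, even when $H_0$ contains additive outliers and missing cells.

We now turn to the joint distribution of the entries. Let $\mathcal I$ be any set of pairs $(j,l)$ with $\operatorname{Var}\Xi_{jl}\ge1/K$. Let $Y$ be a centered Gaussian vector with the covariance matrix of $(\Xi_{jl})_{(j,l)\in\mathcal I}$.

**Theorem 3.** *In the setting of Theorem 1, suppose that (A5) and the leverage bound hold with probability at least $1-\eta$. Then, uniformly over rectangles $A\subset\mathbb R^{\mathcal I}$,*

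$$\begin{aligned}&\big|\Pr\{\sqrt n\,(\Sigma_n-\Sigma(H_0))_{\mathcal I}\in A\}-\Pr(Y\in A)\big|\\&\qquad\le C\Big(\frac{\log^5(np)}n\Big)^{1/4}+C\sqrt{n\log p}\;r\log^C(1/r)+\eta.\end{aligned}$$

*For a suitable constant $C'$, the bound tends to zero if $\eta\to0$,*

$$(\log n)^{C'}\le p\le\exp(n^a)\quad\text{for some }a<1/5,$$

*and $\varepsilon^{\rm cell}+\min(\sqrt{\varepsilon^{\rm case}},R\varepsilon^{\rm case})\le(n\log p)^{-1/2}(\log n)^{-C'}$.*

The variance condition is mild. If the $\chi_j$ depend only on $e$, then $\mathrm E(\Xi_{jl}\mid f)=v_j^T\mathrm{IF}_{\rm MCD}(f)v_l$, so $\operatorname{Var}\Xi_{jl}\ge c|v_j|^2|v_l|^2$. Because we center at $\Sigma(H_0)$, no condition such as $\sqrt n/p\to0$ is needed. When $p\ge n^{1+a'}$ for some $a'>0$, Theorem 2 allows centering at $\Sigma^*$ as well.

As an example, take $k=1$, $\mu_j=0$ and $v_j=1$, with $f,e_1,\dots,e_p$ independent standard Gaussian. Use the default constants and set all scales equal to one. Conditions (A1)–(A5) hold, and for $j\ne l$ we have $\Sigma^*_{jl}=1$ and

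$$\Xi_{jl}=\mathrm{IF}_{\rm MCD}(f)+(\psi_j+\psi_l)f/a_1+(1-\delta)\psi_j\psi_l/\bar w^2.$$

The middle term is unbounded in $f$. This points to cases that lie far from the center and almost in the principal subspace. Such cases attain the square root in Theorem 1.

**Theorem 4.** *In this example there is a constant $C$ with the following property. Let $p\ge n$, and let $\varepsilon n$ be an integer with $\Delta^2\log^Cn\le\varepsilon\le1/C$. There is a nonrandom $z\in\mathbb R^p$ such that, after replacing the last $\varepsilon n$ cases by $z$, with probability at least $1-C/n$ every fit satisfies*

$$\|\Sigma_n-\Sigma(H_0)\|_{\max}\ge\sqrt\varepsilon/C.$$

When $p$ is polynomial in $n$, a polylogarithmic number of outlying cases can therefore invalidate the normal approximation. On the other hand, if the fit has leverage at most a power of $\log n$, Theorem 3 tolerates $\sqrt n$ outlying cases up to logarithms. The leverage can be read off from the fitted scores.

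## 4 Conclusions

In a factor model, cellRCov is consistent and jointly asymptotically normal in dimensions far beyond the sample size, without moment conditions on the noise and with missing cells. The same expansion bounds the effect of adversarial outliers. Its dependence on the fraction of outlying cases is sharp up to logarithms, and suggests inspecting the robust distances of the scores before relying on the normal approximation. We have not treated the selection of the rank, or the convergence of the cellPCA and MCD algorithms to their optima.

# Supplementary Material

## A Preliminaries

Put $\lambda=\log(1/r)$ and $\kappa=r+\Delta+p^{-1/2}$. **In the proofs, $a\lesssim b$ and $a=O(b)$ mean $|a|\le C\lambda^Cb$.** All such bounds are uniform in the variables and in the cases under consideration.

We assume $r\le1/C_0$ and $p\ge(\log n)^{C_0}$, where $C_0$ is chosen last. Since $r\ge n^{-3/4}$, we have $\lambda\le\log n$. Also $\Delta\le r^{2/3}$. Hence every quantity $O(\kappa^a)$ with fixed $a>0$ can be made as small as needed. We will often use

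$$\Delta\kappa^{1/2}\le2r,\qquad \varepsilon^{\rm case}\le r.$$

By translation equivariance we take $\mu_j=0$. Write $g=(1,f^T)^T$ and $\theta_j^*=(0,v_j^T)^T$, so that $\mathrm Egg^T=I_{k+1}$. Let $P_0$ be the distribution of $(f,e)$ and let $P_n$ denote the average over the sample.

For $|F_j|\le1$, condition (A2) and Hoeffding's lemma give

$$\mathrm E\exp\Big[t\sum_j\{F_j(e_j)-\mathrm EF_j(e_j)\}\Big]\le\exp(Kpt^2/2).\tag{A.1}$$

**Regular cases.** Let $I_j(t)$ indicate that $|e_j|$ is within $t$ of $b_1\sigma_j$ or $c_1\sigma_j$, and put $K_1=2K(K+c_1K+1)$. We call $(f,e)$ *regular* if $|f|\le\lambda$ and $|\operatorname{ave}_j(F_j-\mathrm EF_j)|\le\lambda/\sqrt p$ for each of the following families $(F_j)$:

- $1\{e_j\ne\mathrm{NA}\}$, $w_j$, and the entries of $\psi_jv_j$ and $\psi_j'v_jv_j^T$;
- $\ell(e_j-v_j^Td,\sigma_j)$, for $d$ in an $r$-net of the ball $|d|\le K_1$;
- $\ell(\infty,\sigma_j)1\{|e_j|\le K,\ |v_j^Ta|\ge1/K\}$, for $a$ in an $r$-net of the unit sphere;
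- $I_j(t)$, for the multiples $t$ of $r$ in $[0,2]$.

By (A.1), a case is irregular with probability at most $Cr^{-C}e^{-c\lambda^2}\le r^{20}$. With probability at least $1-1/n$, the sample fraction of irregular cases is at most $r^3$. This follows from a union bound if $r\le n^{-1/10}$, and from Hoeffding's inequality otherwise. By Chebyshev's inequality we may also assume $P_n|g|^2\le C$.

We will use the bound

$$|(P_n-P_0)F|\le C\Delta\,(P_0F^2)^{1/2}+C\Delta^2B\qquad\text{for }|F|\le B.\tag{A.2}$$

By Bernstein's inequality it holds, with probability at least $1-1/n$, for any prescribed list of $(np)^C$ functions. We include in this list all the nonrandom functions of $(f,e)$ that are averaged below, restricted to regular cases where necessary. The bound also holds uniformly over any prescribed list of $Cp$ uniformly bounded classes of VC type with bounded characteristics (see Giné and Koltchinskii, 2006). We use this for boxes in $f$, for the slabs $\{|e_j-\beta^Tg|\le t\}$, and for two classes specified in Section D. From now on we work on the intersection of these events.

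The sample fit and the population fit will be treated together. For the sample fit let $P=P_n$, and let $\Gamma$ be the set of regular cases that were not replaced. For the population fit let $P=P_0$, and let $\Gamma$ be the set of all regular cases. In both situations $P(\Gamma^c)\le2r$, and the scales differ from the $\sigma_j$ by $O(\Delta+r)$. For listed functions with $|F|\le C|g|^2$ we have

$$P1_\Gamma F=\mathrm EF+O(\Delta+\varepsilon^{\rm case}+r^3).\tag{A.3}$$

We write $\|F\|_2^2=P1_\Gamma|F|^2$.

The first lemma needs no bound on scores or loadings. Counting sign patterns of low-rank matrices for such a purpose goes back to Srebro et al. (2005).

**Lemma 1.** *With probability at least $1-1/n$, the differences $T_j=\hat\mu_j+\hat v_j^T\hat u-v_j^Tf$ of every fit satisfy*

$$P\big|\operatorname{ave}_j\{\ell(e_j-T_j,\sigma_j)-L_j(T_j)\}\big|\lesssim\kappa^{1/2}.$$

**Proof.** In the sample, $(T_{ij})$ has rank at most $2k+2$. We prove the bound for all such matrices.

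The function $t\mapsto\ell(e_j-t,\sigma_j)$ is a sum of two bounded continuous monotone functions. Hence for each $j$ there are at most $C/r$ cut points with the following property. On each resulting interval of $t$, the loss lies between two bounded functions of $e_j$ whose means differ by at most $r$.

By Warren (1968), $N_1$ quadratic polynomials in $N_2\le N_1$ variables have at most $(CN_1/N_2)^{N_2}$ sign patterns. Apply this to the differences between the $T_{ij}$ and the cut points, with $N_2=(2k+2)(n+p)$. Writing $N=\min(n,p)$, the entries can be assigned to intervals in at most $(CN/r)^{C(n+p)}$ ways.

Fix an assignment and a sign for each row. Use upper brackets in rows with a plus sign and lower brackets in the others. By (A.1) and independence of the rows, the signed centered average exceeds $t$ with probability at most $e^{-cnpt^2}$. A union bound over assignments and signs gives the deviation bound $r+C\{\log(N/r)/N\}^{1/2}\lesssim\kappa^{1/2}$.

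For the population fit, apply this bound to an auxiliary sample whose size tends to infinity, keeping $p$, $r$ and the fit fixed. The law of large numbers gives the claim. ∎

The next lemma handles the corners of $\psi$ and $w$.

**Lemma 2.** *Let $\kappa\le M\lesssim\kappa^{1/64}$, and let $(y^0,\sigma^0)$ and $(y^1,\sigma^1)$ be within $O(M)$ of $(e_j,\sigma_j)$. For $F\in\{\psi,w\}$,*

$$\begin{aligned}F(y^1,\sigma^1)-F(y^0,\sigma^0)={}&F_j'\,(y^1-y^0)+\dot F_j\,(\sigma^1-\sigma^0)\\&+O\{(|y^1-y^0|+|\sigma^1-\sigma^0|)(M+I_j)\},\end{aligned}$$

*where $I_j=I_j(t)$ for some $t\lesssim M$. Moreover $PI_j\lesssim M$, and $\operatorname{ave}_jI_j\lesssim M$ on regular cases.*

**Proof.** Take $t=C\lambda^CM$ large enough. If $I_j=0$, the three points lie in a box on which $F$ has bounded second derivatives. If $I_j=1$, use that $F$ is Lipschitz. Missing cells contribute zero. The last claims follow from (A1), (A.2) and regularity, after rounding $t$ up to a multiple of $r$. ∎

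Finally we collect the facts needed about the MCD. For $\gamma=(a,S,q)$ with $S$ positive definite, put $\mathcal E_\gamma=\{u:(u-a)^TS^{-1}(u-a)\le q\}$ and

$$h_\gamma(u)=\Big(1_{\mathcal E_\gamma}(u)(u-a),\ \ 1_{\mathcal E_\gamma}(u)\{(u-a)(u-a)^T-S\},\ \ 1_{\mathcal E_\gamma}(u)-\alpha\Big).$$

Let $\Lambda(\gamma)=\mathrm Eh_\gamma(f)$. The MCD at $\pi$ is unique and has the form $\gamma^*=(0,s_\alpha I_k,q_\alpha)$ (Butler et al., 1993). The consistency factor is $1/s_\alpha$.

Along any sequence of distributions converging weakly to $\pi$, the following statements eventually hold (Cator and Lopuhaä, 2012, Propositions 3.1 and 4.2 and Theorems 3.1 and 3.2). An MCD solution exists, and the smallest eigenvalue of its covariance $S$ is bounded away from zero. If $a$ is its mean, then for some $q$ it keeps all the mass in the interior of $\mathcal E_{(a,S,q)}$ and none outside this ellipsoid. The same holds for optimal subsets of a sample.

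**Lemma 3.** *If the score distributions converge weakly to $\pi$, their MCD solutions converge to $\gamma^*$. The map $\Lambda$ is twice continuously differentiable near $\gamma^*$, and $\Lambda'(\gamma^*)$ is nonsingular.*

**Proof.** Keeping the mass nearest to the origin shows that $\limsup\det S\le s_\alpha^k$. Hence $S$ is bounded. Tightness and Chebyshev's inequality then bound $a$, and $q$ is bounded because $\alpha<1$. Every limit point solves $\Lambda(\gamma)=0$ and has $\det S\le s_\alpha^k$, so it equals $\gamma^*$.

Smoothness follows by mapping $\mathcal E_\gamma$ to the unit ball. Nonsingularity is due to Cator and Lopuhaä (2010), and can be seen as follows. By rotation invariance the derivative splits into a location block, a traceless scatter block and a block for the two scalar parameters. The first two are nonzero multiples of the identity because $\pi_0'<0$. In the last block, the mass equation depends only on the radius of the ball, with positive derivative. At a fixed radius, the scatter equation has derivative $-\alpha$ in $S$. ∎

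The function $\mathrm{IF}_{\rm MCD}(f)$ is the $S$-component of $-\Lambda'(\gamma^*)^{-1}h_{\gamma^*}(f)$, divided by $s_\alpha$.

## B Consistency of cellPCA

For parameters $\theta_j^\bullet$ with loadings $v_j^\bullet$, scales $\sigma_j^\bullet$ and scores $u^\bullet$, define the clean residuals $y_j^\bullet=x_j^\circ-(\theta_j^\bullet)^T\tilde u^\bullet$ and

$$A^\bullet=\operatorname{ave}_j\psi(y_j^\bullet,\sigma_j^\bullet)v_j^\bullet,\qquad B_j^\bullet=P1_\Gamma\,\psi(y_j^\bullet,\sigma_j^\bullet)\tilde u^\bullet.$$

These are the first-order expressions for a case and for a variable.

**Proposition 1.** *After an affine change of the scores, either fit satisfies*

$$\max_j|\hat\theta_j-\theta_j^*|+\sup_\Gamma|\hat u-f|\lesssim\kappa^{1/64}.$$

*Its casewise weights equal one on $\Gamma$. Moreover $\sup_\Gamma|\hat A|\lesssim\varepsilon^{\rm cell}$ and $\max_j|\hat B_j|\lesssim r$. For the population fit, $\hat A=0$ on $\Gamma$.*

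**Proof.** On $\Gamma$, replacing the observed cells by the clean cells and the scales by the $\sigma_j$ changes $s$ by $O(\kappa)$, uniformly in the parameters and scores. Also $m=\bar m+O(\kappa)$, with $\bar m\ge2/K$. By (A4), on $\Gamma$ we therefore have

$$\varphi=s\ \text{ if }s\le\bar s+\tfrac1{2K},\qquad \varphi\ge\min\big(s,\bar s+\tfrac1{2K}\big).\tag{B.1}$$

For every case, $\varphi\le s\le C$.

*Step 1: fitted values.* The objective at the true parameters and scores is at most $\bar s+O(\kappa)$. By (B.1), Lemma 1 and (A3), the objective at the fit is at least

$$\bar s+\tfrac1{2K}P\operatorname{ave}_j\min(T_j^2,1)-O(\kappa^{1/2}).$$

Thus $P\operatorname{ave}_j\min(T_j^2,1)\lesssim\kappa^{1/2}$.

*Step 2: the affine change.* Take small fixed boxes around the $k+1$ vertices of a simplex in $\mathbb R^k$. Each contains $f$ with $P$-probability at least $c$. We can therefore choose in each box a case with $\operatorname{ave}_j\min(T_j^2,1)\lesssim\kappa^{1/2}$.

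Let $G$ and $\hat G$ have as columns the vectors $g$ and $(1,\hat u^T)^T$ of these cases. Then $G$ and $G^{-1}$ are bounded, and

$$\hat\theta_j^T\hat G=\theta_j^{*T}G+t_j^T,\qquad \operatorname{ave}_j\min(|t_j|^2,1)\lesssim\kappa^{1/2}.$$

Suppose that $\hat Ga=0$ with $|a|=1$. Then $Ga=(0,y^T)^T$ with $|y|\ge c$, and $v_j^Ty=-t_j^Ta$ for all $j$. This is impossible, because by (A4) a fraction at least $c$ of the variables has $|v_j^Ty|\ge|y|/K$.

So $\hat G$ is invertible. The first row of $G\hat G^{-1}$ is $(1,0,\dots,0)$, hence this matrix defines an affine change of the scores. After this change, $\beta_j:=\hat\theta_j-\theta_j^*=G^{-T}t_j$. Consequently $|\beta_j|\le\kappa^{1/8}$ for all but a fraction $O(\kappa^{1/4})$ of the variables.

*Step 3: every case in $\Gamma$.* With the fitted parameters, the score $f$ gives $s=\bar s+O(\kappa^{1/8})$. By (B.1), $\hat u$ therefore minimizes $s$, its value is at most $\bar s+O(\kappa^{1/8})$, and the casewise weight is one.

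Put $d=\hat u-f$, so that the clean residual is $e_j-\beta_j^Tg-\hat v_j^Td$. Suppose that $|d|>K_1$, and take a net point $a$ within $r$ of $d/|d|$. If $|\beta_j|\le\kappa^{1/8}$, $|e_j|\le K$ and $|v_j^Ta|\ge1/K$, the absolute residual is at least $K_1/(2K)-K-1\ge c_1\sigma_j$. Regularity and (A4) then give $s\ge\bar s+1/K-O(\kappa^{1/4})$, a contradiction.

Hence $|d|\le K_1$. Regularity, (A3) and (A4) now yield

$$s=\operatorname{ave}_jL_j(v_j^Td)+O(\kappa^{1/8})\ge\bar s+c|d|^2-O(\kappa^{1/8}),$$

so $|d|\lesssim\kappa^{1/16}$.

*Step 4: every variable.* Freeze the scores. Let $\ell_j(t)$ be the loss of the observed cell $j$ at the parameter $t\in\mathbb R^{k+1}$, and put $G_j(t)=P1_\Gamma\ell_j(t)$. Changing one $\theta_j$ changes $s$ by at most $C/p$, so $\varphi=s$ continues to hold on $\Gamma$. Elsewhere $\varphi$ is 1-Lipschitz in $s$. The tolerance in the definition of a fit is at most $r^2/p$. Therefore, for every $t$,

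$$G_j(\hat\theta_j)\le G_j(t)+r^2+P1_{\Gamma^c}|\ell_j(t)-\ell_j(\hat\theta_j)|.\tag{B.2}$$

Taking $t=\theta_j^*$ gives $G_j(\hat\theta_j)\le L_j(0)+O(\kappa^{1/16})$.

Let $\beta_j^v$ denote the last $k$ entries of $\beta_j$, and suppose that $|\beta_j^v|>\kappa^{-1/32}$. On $\Gamma$, a nonmissing clean cell then has the maximal loss outside a slab $|e_j-\beta_j^Tg|\lesssim1+|\beta_j^v|\kappa^{1/16}$. Projections of $f$ have bounded densities, so this slab has $P$-probability $O(\kappa^{1/32})$. It follows that

$$G_j(\hat\theta_j)\ge\ell(\infty,\sigma_j)\Pr(e_j\ne\mathrm{NA})-O(\kappa^{1/32})\ge L_j(1)-O(\kappa^{1/32}),$$

which contradicts (A3).

Thus $|\hat v_j^Td|\lesssim\kappa^{1/32}$ on $\Gamma$. On nonmissing cells, $\ell(\infty,\sigma_j)-\ell(e_j-\beta^Tg,\sigma_j)$ is a mixture of indicators of slabs. Hence (A.2) and (A3) give

$$G_j(\hat\theta_j)=\int L_j(\beta_j^Tg)\pi(f)\,df+O(\kappa^{1/32})\ge L_j(0)+c\min(|\beta_j|^2,1)-O(\kappa^{1/32}).$$

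This proves $|\beta_j|\lesssim\kappa^{1/64}$.

*Step 5: first-order conditions.* On $\Gamma$ the gradient of $s$ in $u$ vanishes. Restoring the altered cells changes it by at most $C\varepsilon^{\rm cell}$, which proves the claims about $\hat A$.

By Step 3 and Lemma 3, the MCD of the scores is close to $\gamma^*$. The leverage bound therefore gives $|\hat u_i|\le CR$ for all cases in the sample. For $|t-\hat\theta_j|=r$, the last term in (B.2) is then at most

$$Cr^3+C\varepsilon^{\rm case}\min(1,rR)\le Cr^2.$$

The gradient of $G_j$ has Lipschitz constant $O(1)$. A step of length $r$ against the gradient thus gives $r|\nabla G_j(\hat\theta_j)|\lesssim r^2$. Restoring the altered cells changes the gradient by $O(\varepsilon^{\rm cell})$, so $|\hat B_j|\lesssim r$. ∎

## C Linear expansion of cellPCA

Consider two sets of parameters, scales and scores, with superscripts $0$ and $1$. Suppose that both are within $O(M)$ of $(\theta_j^*,\sigma_j,f)$, uniformly in $j$ and on $\Gamma$, where $\kappa\le M\lesssim\kappa^{1/64}$. Put

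$$\beta_j=\theta_j^1-\theta_j^0,\qquad\tau_j=\sigma_j^1-\sigma_j^0,\qquad d=u^1-u^0,\qquad D=\max_j|(\beta_j,\tau_j)|+\sup_\Gamma|d|.$$

We can always arrange that

$$P1_\Gamma\,d\,g^T=0.\tag{C.1}$$

To do so, multiply $\tilde u^1$ by $(P1_\Gamma\tilde u^0g^T)(P1_\Gamma\tilde u^1g^T)^{-1}$. This matrix is $I+O(M)$ and has first row $(1,0,\dots,0)$. The resulting affine change preserves the preceding bounds and those of Proposition 1.

Define the function of a case

$$N(\beta,\tau)=\operatorname{ave}_j\big\{\psi_j\beta_j^v-(\psi_j'-a_j)(\beta_j^Tg)v_j+(\dot\psi_j-\mathrm E\dot\psi_j)\tau_jv_j\big\},$$

which is linear in $(\beta,\tau)$. Simultaneously for all $(\beta,\tau)$,

$$\sup_\Gamma|N|\lesssim\max_j|(\beta_j,\tau_j)|,\qquad\|N\|_2\lesssim\kappa^{1/2}\max_j|(\beta_j,\tau_j)|.\tag{C.2}$$

The first bound is immediate. For the second, let $F_j$ be one of the three centered functions in $N$ and let $|t_j|\le1$. By (A.1) and (A.2),

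$$P(\operatorname{ave}_jt_jF_j)^2\le P_0(\operatorname{ave}_jt_jF_j)^2+\max_{j,l}|(P-P_0)F_jF_l|\le C(p^{-1}+\Delta).$$

The next lemma is the central step. It shows that errors in the parameters move the scores mainly by an affine map, which (C.1) removes.

**Lemma 4.** *Under (C.1),*

$$|d|\lesssim|N|+\|N\|_2+\sup_\Gamma|A^1-A^0|+DM\quad\text{on }\Gamma,\tag{C.3}$$

$$a_j\beta_j=B_j^0-B_j^1+\tau_j\,\mathrm E(\dot\psi_jg)+O(\|d\|_2+DM).\tag{C.4}$$

**Proof.** We have $y_j^1-y_j^0=-\beta_j^Tg-v_j^Td+O(DM)$. By Lemma 2,

$$\psi(y_j^1,\sigma_j^1)-\psi(y_j^0,\sigma_j^0)=-\psi_j'(\beta_j^Tg+v_j^Td)+\dot\psi_j\tau_j+O\{D(M+I_j)\}.\tag{C.5}$$

Multiply by $v_j^1=v_j+O(M)$, average over $j$, and add $\operatorname{ave}_j\psi(y_j^0,\sigma_j^0)\beta_j^v$. Regularity gives

$$A^1-A^0=-Jd+Zg+N+O(DM).$$

Here $J=\operatorname{ave}_ja_jv_jv_j^T$, and $Zg=\operatorname{ave}_j(\tau_j\mathrm E\dot\psi_j-a_j\beta_j^Tg)v_j$ defines a matrix $Z$ that does not depend on the case.

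Now multiply by $g^T$ and apply $P1_\Gamma$. By (C.1) and (A.3), $|Z|\lesssim\|N\|_2+\sup_\Gamma|A^1-A^0|+DM$. The smallest eigenvalue of $J$ is at least $c$ by (A4), so (C.3) follows.

For (C.4), multiply (C.5) by $\tilde u^1=g+O(M)$ and apply $P1_\Gamma$. Use (A.3) and $\mathrm E(\psi_j'gg^T)=a_jI$. The remaining part of $B_j^1-B_j^0$ comes from $\tilde u^1-\tilde u^0$ and is $O(\|d\|_2)$. ∎

We apply the lemma twice. The first application compares a fit with the true parameters.

**Proposition 2.** *After an affine change, either fit satisfies*

$$\max_j|\hat\theta_j-\theta_j^*|+\sup_\Gamma|\hat u-f|\lesssim\kappa,\qquad\|\hat u-f\|_2\lesssim\kappa^{3/2}+p^{-1/2}+\varepsilon^{\rm cell}.$$

**Proof.** Let $0$ denote the true values and $1$ the fit. Impose (C.1) and take $M=\kappa+D$. We have $A^0=O(p^{-1/2})$, $B_j^0=O(\kappa)$ and $\tau_j=O(\kappa)$. Proposition 1, (C.2) and (C.3) give

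$$\|d\|_2\lesssim p^{-1/2}+\varepsilon^{\rm cell}+D(\kappa^{1/2}+M).$$

By (C.4), $\max_j|\beta_j|\lesssim\kappa+D(\kappa^{1/2}+M)$. By (C.3) the same bound holds for $\sup_\Gamma|d|$, and hence for $D$. The coefficient of $D$ on the right is small, so $D\lesssim\kappa$. Both claims follow. ∎

From now on the superscript $0$ denotes the population fit, normalized as in Proposition 2, and hats denote the sample fit. The population score $u^0$ is always evaluated at the clean case, so it is a nonrandom function of $(f,e)$. Put $\zeta_j=(\xi_j,\ \psi_jf^T/a_j,\ \chi_j)^T$.

**Proposition 3.** *With probability at least $1-C/n$, after an affine change of the sample scores,*

$$(\hat\theta_j-\theta_j^0,\ \hat\sigma_j-\sigma_j)=P_n\zeta_j+O(r),\qquad\sup_\Gamma|\hat u-u^0|\lesssim r.$$

**Proof.** Apply Lemma 4 with $P=P_n$ and $M=\kappa$. On regular cases we have $A^0=0$ and $\psi(y_j^0,\sigma_j)\tilde u^0=\psi_jg+O(\kappa)$. The $P_0$-integral of the left side over the regular cases is $O(r)$ by Proposition 1. Applying (A.2) to the difference of the two sides gives

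$$B_j^0=P_n\psi_jg+O(\Delta\kappa+r)=P_n\psi_jg+O(r).$$

Here the irregular cases contribute at most $Cr^{3/2}$ to $P_n\psi_jg$, by the Cauchy–Schwarz inequality. Put $D'=\max_j|(\beta_j,\tau_j)-P_n\zeta_j|$. By (C.4) and (A5),

$$D'\lesssim r+\|d\|_2+D\kappa.\tag{C.6}$$

Next we bound $N$ at the coefficients $(P_n\zeta_j)_j$ by leaving out one case, a common device in entrywise analysis (see Abbe et al., 2020). The $\zeta_j$ are centered and sub-Gaussian. Hence, with probability at least $1-1/n$, the averages $P_n\zeta_j$ and $n^{-1}\sum_{i'\ne i}\zeta_j(f_{i'},e_{i'})$ have norm at most $C\Delta$ for all $i,j$.

The latter averages are independent of case $i$. Condition on them, and use (A.1) and a union bound over $i$. At every regular case $i$, their contribution to $N$ is

$$O\big(\Delta\sqrt{(\log n)/p}\,\big)=O(\Delta p^{-1/4}).$$

The omitted term contributes $O(1/n)$. Thus $N((P_n\zeta_j)_j)=O(r)$ on $\Gamma$.

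By linearity of $N$, (C.2) and (C.3), we obtain

$$\|d\|_2\lesssim r+\kappa^{1/2}D'+D\kappa,\qquad\sup_\Gamma|d|\lesssim r+D'+D\kappa.$$

Together with (C.6) this gives $D'+\sup_\Gamma|d|\lesssim r+D\kappa$. Finally $D\le C\Delta+D'+\sup_\Gamma|d|$ and $\Delta\kappa\le2r$, so $D'+\sup_\Gamma|d|\lesssim r$. ∎

## D Consistency and asymptotic normality of cellRCov

**Proposition 4.** *The MCD scatter matrices satisfy $C^0=I_k+O(\kappa)$ and*

$$\hat C-C^0=P_n\,\mathrm{IF}_{\rm MCD}(f)+O(r).$$

**Proof.** We first study the distribution $Q$ of $u^0$. Regularity imposes separate conditions on $f$ and $e$. Fix an $e$ that satisfies its conditions, and put $d(f)=u^0-f$ for $|f|\le\lambda$. Then $d(f)=O(\kappa)$.

The residuals at two values $f$ and $f'$ differ by

$$-v_j^T\{d(f)-d(f')\}+O\{\kappa|f-f'|+\kappa|d(f)-d(f')|\}.$$

Subtract the two equations $A^0=0$ and use Lemma 2. This gives

$$J\{d(f)-d(f')\}=O\{\kappa|f-f'|+\kappa|d(f)-d(f')|\},$$

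so $d$ is Lipschitz with constant $O(\kappa)$.

Fix a ball $\mathcal B$ containing a neighborhood of $\mathcal E_{\gamma^*}$. The map $f\mapsto f+d(f)$ is injective, and its image contains $\mathcal B$ by the contraction principle. By the change of variables formula, the image of $\pi$ has density $\pi(f)/|\det(I+\nabla d)|=\pi(u)+O(\kappa)$ on $\mathcal B$. Now average over $e$. On $\mathcal B$, the measure $Q$ is the sum of a measure with density $\pi+O(\kappa)$ and a measure of mass at most $r^{20}$.

For $\gamma,\gamma'$ near $\gamma^*$ we have $\int|h_\gamma-h_{\gamma'}|\,du\le C|\gamma-\gamma'|$. Therefore

$$Q(h_\gamma-h_{\gamma'})=\Lambda(\gamma)-\Lambda(\gamma')+O(\kappa|\gamma-\gamma'|+r).\tag{D.1}$$

Also, the points within $O(r)$ of the boundary of $\mathcal E_\gamma$ have $Q$-mass $O(r)$. Apply (A.2) to the indicators of differences of two ellipsoids, evaluated at $u^0$. It shows that these points also have $P_n$-mass $O(r)$, uniformly in $\gamma$.

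By Lemma 3, the population solution $\gamma^0$ and the sample solution $\hat\gamma$ lie in a neighborhood of $\gamma^*$ on which $|\Lambda(\gamma)-\Lambda(\gamma')|\ge c|\gamma-\gamma'|$. We have $Qh_{\gamma^0}=O(r)$ and $Qh_{\gamma^*}=O(\kappa)$. Hence (D.1) gives $|\gamma^0-\gamma^*|\lesssim\kappa$, which is the first claim.

In the sample MCD equations, replace $\hat u$ by $u^0$. By Proposition 3, the membership of a case in $\Gamma$ can change only if $u^0$ is within $O(r)$ of the boundary. The integrands are bounded, so $P_nh_{\hat\gamma}(u^0)=O(r)$. By (D.1),

$$\Lambda(\hat\gamma)-\Lambda(\gamma^0)=-(P_n-P_0)h_{\hat\gamma}(u^0)+O(\kappa|\hat\gamma-\gamma^0|+r).\tag{D.2}$$

Apply (A.2) to $h_{\gamma^*}(f)$ and to the class of functions $h_\gamma(u^0)-h_{\gamma^*}(f)$ with $\gamma$ near $\gamma^*$. First this gives $|\hat\gamma-\gamma^0|\lesssim\Delta+r$. Consequently, the member of the class with $\gamma=\hat\gamma$ has second moment $O(\kappa)$. Its centered average is therefore $O(\Delta\kappa^{1/2})=O(r)$. A Taylor expansion in (D.2) now yields

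$$\hat\gamma-\gamma^0=-\Lambda'(\gamma^*)^{-1}P_nh_{\gamma^*}(f)+O(r).$$

The $S$-component gives the second claim. ∎

**Proposition 5.** *We have $\Psi^0_{jl}=\mathrm E(\psi_j\psi_l)/\bar w^2+O(\kappa)$ and*

$$\hat\Psi_{jl}-\Psi_{jl}^0=\bar w^{-2}P_n\Big\{\psi_j\psi_l-\mathrm E\psi_j\psi_l+U_{jl}+U_{lj}-\frac{2W}{\bar w}\mathrm E\psi_j\psi_l\Big\}+O(r).$$

**Proof.** The integrands in the numerator and denominator of $\Psi$ are bounded. At a cost $O(r)$, we may therefore restrict them to $\Gamma$, restore the altered cells, and omit the casewise weights.

For $F\in\{\psi,w\}$ write $\hat F_j=F(\hat y_j,\hat\sigma_j)$ and $F_j^0=F(y_j^0,\sigma_j)$. Both equal $F_j+O(\kappa)$, and $\operatorname{ave}_jw_j=\bar w+O(\kappa)$ on regular cases. This proves the first claim. By Proposition 3 and Lemma 2,

$$\hat F_j-F_j^0=-F_j'\beta_j^Tg+\dot F_j\tau_j+O(r+\Delta I_j),\tag{D.3}$$

where $(\beta_j,\tau_j)=P_n\zeta_j+O(r)=O(\Delta+r)$.

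Since $f$ is centered and independent of $e$, (D.3) and (A.3) give

$$P_n1_\Gamma(\hat\psi_j\hat\psi_l-\psi_j^0\psi_l^0)=P_n(U_{jl}+U_{lj})+O(r).$$

Next apply (A.2) to $\psi_j^0\psi_l^0-\psi_j\psi_l=O(\kappa)$ on the regular cases. It shows that $P_n1_\Gamma\psi_j^0\psi_l^0$ differs from the population numerator by $(P_n-P_0)\psi_j\psi_l+O(r)$.

In the same way,

$$P_n1_\Gamma\{(\operatorname{ave}_j\hat w_j)^2-(\operatorname{ave}_jw_j^0)^2\}=2\bar w\,P_nW+O(r).$$

On regular cases $(\operatorname{ave}_jw_j^0)^2=\bar w^2+O(\kappa)$. Its sample average thus differs from the population denominator by $O(\Delta\kappa+r)=O(r)$. Expanding the ratio, with $\bar w\ge2/K$, completes the proof. ∎

**Remark on M-scales.** Take a pilot fit with nonrandom scales that satisfies the conditions of Theorem 1. Let $F(y,\sigma)=\rho_1(y/(a\sigma))-\rho_1(\infty)/2$, where $a$ is the fixed consistency constant, and put $F=0$ at NA. The M-scales of the pilot residuals are the roots in $\sigma$ of the mean of $F$.

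Suppose that the population roots $s_j$ lie in $[1/K,K]$ and that $\mathrm E\dot F_j\le-1/K$, where $F_j=F(e_j,s_j)$. Since $F$ has a Lipschitz gradient, (D.3) holds for it without the indicator. The preceding argument shows that, for $|\tau|\lesssim\Delta+r$, the sample mean at $s_j+\tau$ equals

$$P_n(F_j-\mathrm EF_j-\xi_j\mathrm EF_j')+\tau\,\mathrm E\dot F_j+O(r).$$

This mean is monotone in the scale. Its roots therefore satisfy the expansion in (A5), for a larger $K$, with $\chi_j=(F_j-\mathrm EF_j-\xi_j\mathrm EF_j')/|\mathrm E\dot F_j|$.

**Proof of Theorem 1.** By Propositions 2 to 4,

$$\begin{aligned}\hat v_j^T\hat C\hat v_l-(v_j^0)^TC^0v_l^0={}&(\hat v_j-v_j^0)^Tv_l+v_j^T(\hat v_l-v_l^0)\\&+v_j^T(\hat C-C^0)v_l+O\{\kappa(\Delta+r)\}.\end{aligned}$$

The last term is $O(r)$. Insert the expansions of Propositions 3 and 4, and add $\omega_{jl}$ times the expansion of Proposition 5. The result is $P_n\Xi_{jl}+O(r)$. All the events used depend only on the variables $(f_i,e_i)$. Hence the bound holds simultaneously for all contaminations, scale estimates, fits and values of $\delta$ allowed in the theorem. ∎

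**Proof of Theorem 2.** The entries of $\Xi$ are centered and uniformly sub-Gaussian. Thus $\|P_n\Xi\|_{\max}\le C\Delta$ with probability at least $1-1/n$, and the first bound follows from Theorem 1. Without contamination $r\le2\Delta\kappa^{1/2}$, so the remainder $O(r)$ is at most $\Delta$.

Propositions 2, 4 and 5 give $\|\Sigma(H_0)-\Sigma^*\|_{\max}\lesssim\kappa$. This argument involves only the population fit, and uses its tolerance only through the bound $r^2/p$. For large $p$ we may therefore repeat it with $n=p$ and no contamination, because then $p^{-3}\le r^2/p$. In that case $\kappa\le C\sqrt{(\log p)/p}$ and $\lambda\le\log p$, which gives the stated bound. Bounded values of $p$ are covered by increasing $C$. ∎

**Proof of Theorem 3.** Consider independent identically distributed centered vectors of dimension at most $p^2$, whose coordinates are uniformly sub-Gaussian and have variances bounded below. By Chernozhukov et al. (2022, Theorem 2.1), the Gaussian approximation to their normalized sum has error at most $C\{\log^5(np)/n\}^{1/4}$ over all rectangles. We apply this to $\sqrt n\,P_n\Xi_{\mathcal I}$.

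By Nazarov's inequality (see Chernozhukov et al., 2017), moving all faces of a rectangle by $t$ changes its probability under $Y$ by at most $Ct\sqrt{\log p}$. Theorem 1 allows $t=C\sqrt n\,r\lambda^C$ outside an event of probability $C/n+\eta$. This proves the bound. The last assertion follows from $\lambda\le\log n$ and

$$\sqrt{n\log p}\,(\Delta^{3/2}+\Delta p^{-1/4})\le\{\log^5(np)/n\}^{1/4}+p^{-1/4}\log(np).\qquad∎$$

## E The effect of outlying cases

In the example of Section 3, let $\phi$ be the standard Gaussian density. For $t>0$,

$$L_j'(t)=\int_0^\infty\psi(y,1)\{\phi(y-t)-\phi(y+t)\}\,dy>0,$$

and $L_j''(0)=\mathrm Ee_j\psi_j>0$. This gives (A3). Condition (A4) follows from $\bar s\le1/2<\min\{b_2^2,\rho_1(\infty)\}$.

**Proof of Theorem 4.** Put $t=c_0\sqrt\varepsilon$ for a small constant $c_0$, and let $z_j=n\{1+(-1)^jt\}$. Take $R=\infty$. Then $r$ and $\kappa$ are both of order $\sqrt\varepsilon$.

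Put $\nu=\Delta+\kappa^{3/2}$. We choose the constant of the theorem after $c_0$, so that every $O(\nu)$ term below is an arbitrarily small multiple of $t$. By Proposition 2, the differences $\beta_j=\hat\theta_j-\theta_j^*$ and $d=\hat u-f$ satisfy $\max_j|\beta_j|+\sup_\Gamma|d|\lesssim\kappa$ and $\|d\|_2\lesssim\nu$.

We first show that the fit must pass close to $z$. Let

$$S_0=\frac1n\sum_{i\le n-\varepsilon n}\operatorname{ave}_j\rho_1(e_{ij}).$$

Consider zero centers and the loadings $1+(-1)^jt$, with scores $f_i$ for the original cases and $n$ for the replaced ones. This choice fits $z$ exactly. Since $\rho_1'$ is Lipschitz and $\mathrm E\psi_jf=0$, its objective is at most

$$S_0+Ct^2+O(\kappa\nu).\tag{E.1}$$

For the actual fit, put $T_j=\beta_j^Tg+\hat v_jd$. Integrating the expansion of Lemma 2 gives, on $\Gamma$,

$$\rho_1(e_j-T_j)=\rho_1(e_j)-\psi_jT_j+\tfrac12\psi_j'T_j^2+O\{\kappa^2(\kappa+I_j)\}.$$

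We have $P_n1_\Gamma\psi_jg=O(\nu)$ by (A.3), and $\operatorname{ave}_j\psi_j\hat v_j=O(\kappa)$ on $\Gamma$. So the linear term averages to $O(\kappa\nu)$. The matrix $P_n1_\Gamma\psi_j'gg^T$ is positive definite by (A.3), so the quadratic term averages to at least $-O(\kappa\nu)$. Irregular cases contribute at most $Cr^3$ to $S_0$.

The objective of the fit is therefore at least $S_0+\varepsilon\varphi(z)-O(\kappa\nu)$, where $\varphi(z)$ is the fitted loss of $z$. Comparison with (E.1) gives $\varphi(z)\le Cc_0^2$. For small $c_0$ this implies $s(z)\le\rho_1(\infty)/10$.

Hence at least 90% of the cells of $z$ have absolute residual below $4$. For these cells,

$$\big|\hat v_j\hat u(z)-n\{1+(-1)^jt\}\big|\le5.$$

Choose among them two even indices $j\ne l$ and two odd indices $j'\ne l'$. Then

$$\frac{\hat v_j\hat v_l}{\hat v_{j'}\hat v_{l'}}\ge\Big(\frac{1+t-5/n}{1-t+5/n}\Big)^2\ge1+3.5\,t.$$

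Since $\hat v_{j'}\hat C\hat v_{l'}=1+O(\kappa)$, the low-rank parts of the entries $(j,l)$ and $(j',l')$ of $\Sigma_n$ differ by at least $3t$.

It remains to check that the residual parts cannot compensate. On $\Gamma$ we have

$$\hat\psi_j=\psi_j-\psi_j'\beta_j^Tg+O\{|d|+\kappa(\kappa+I_j)\}.$$

For $j\ne l$, independence gives $\mathrm E\psi_j\psi_l=\mathrm E\psi_j'\psi_l=0$. The cases outside $\Gamma$ contribute $O(\varepsilon)$. By (A.3), every off-diagonal entry of $\hat\Psi$ is thus $O(\nu)$.

Finally, by Theorem 2 the off-diagonal entries of $\Sigma(H_0)$ are within $Cp^{-1/2}\log^Cp$ of one. Since $p\ge n$, this is also an arbitrarily small multiple of $t$. The two chosen entries of $\Sigma_n-\Sigma(H_0)$ therefore differ by at least $2t$, so one of them has absolute value at least $t$. ∎

## References

Abbe, E., J. Fan, K. Wang, and Y. Zhong (2020). Entrywise eigenvector analysis of random matrices with low expected rank. *The Annals of Statistics* 48, 1452–1474.

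Alqallaf, F., S. Van Aelst, V. J. Yohai, and R. H. Zamar (2009). Propagation of outliers in multivariate data. *The Annals of Statistics* 37, 311–331.

Bai, J. (2003). Inferential theory for factor models of large dimensions. *Econometrica* 71, 135–171.

Butler, R. W., P. L. Davies, and M. Jhun (1993). Asymptotics for the minimum covariance determinant estimator. *The Annals of Statistics* 21, 1385–1400.

Cator, E. A. and H. P. Lopuhaä (2010). Asymptotic expansion of the minimum covariance determinant estimators. *Journal of Multivariate Analysis* 101, 2372–2388.

Cator, E. A. and H. P. Lopuhaä (2012). Central limit theorem and influence function for the MCD estimators at general multivariate distributions. *Bernoulli* 18, 520–551.

Centofanti, F., M. Hubert, and P. J. Rousseeuw (2025). Cellwise and casewise robust covariance in high dimensions. arXiv:2505.19925.

Centofanti, F., M. Hubert, and P. J. Rousseeuw (2026a). Robust principal components by casewise and cellwise weighting. *Technometrics*, doi:10.1080/00401706.2026.2643216.

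Centofanti, F., M. Hubert, and P. J. Rousseeuw (2026b). Cellwise and casewise robust multivariate regression with inference. arXiv:2605.08002.

Chen, L., J. J. Dolado, and J. Gonzalo (2021). Quantile factor models. *Econometrica* 89, 875–910.

Chen, W.-K., N. Dafnis, and G. Paouris (2015). Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Advances in Mathematics* 280, 643–689.

Chernozhukov, V., D. Chetverikov, and K. Kato (2017). Central limit theorems and bootstrap in high dimensions. *The Annals of Probability* 45, 2309–2352.

Chernozhukov, V., D. Chetverikov, K. Kato, and Y. Koike (2022). Improved central limit theorem and bootstrap approximations in high dimensions. *The Annals of Statistics* 50, 2562–2586.

Croux, C. and G. Haesbroeck (1999). Influence function and efficiency of the minimum covariance determinant scatter matrix estimator. *Journal of Multivariate Analysis* 71, 161–190.

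Fan, J., Y. Liao, and M. Mincheva (2013). Large covariance estimation by thresholding principal orthogonal complements. *Journal of the Royal Statistical Society Series B* 75, 603–680.

Fan, J., W. Wang, and Y. Zhong (2019). Robust covariance estimation for approximate factor models. *Journal of Econometrics* 208, 5–22.

Giné, E. and V. Koltchinskii (2006). Concentration inequalities and asymptotic results for ratio type empirical processes. *The Annals of Probability* 34, 1143–1216.

Hampel, F. R., P. J. Rousseeuw, and E. Ronchetti (1981). The change-of-variance curve and optimal redescending M-estimators. *Journal of the American Statistical Association* 76, 643–648.

He, Y., L. Li, D. Liu, and W.-X. Zhou (2023). Huber principal component analysis for large-dimensional factor models. arXiv:2303.02817.

Huang, C. and Y. Gu (2026). From good starts to optimal inference: generalized latent factor models with missing data. arXiv:2609.11740.

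Hubert, M., J. Raymaekers, and P. J. Rousseeuw (2026). Cellwise outliers. arXiv:2604.14182.

Rousseeuw, P. J. (1984). Least median of squares regression. *Journal of the American Statistical Association* 79, 871–880.

*Simultaneous inference for high-dimensional factor models* (2026). arXiv:2612.33966.

Srebro, N., N. Alon, and T. Jaakkola (2005). Generalization error bounds for collaborative prediction with low-rank matrices. *Advances in Neural Information Processing Systems* 17.

Warren, H. E. (1968). Lower bounds for approximation by nonlinear manifolds. *Transactions of the American Mathematical Society* 133, 167–178.
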